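# Sharp Entropy Limits for Mean-Square Stabilization by LTI Feedback over Random-Delay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how unstable a plant can be if a linear time-invariant (LTI) controller is to stabilize it in the mean-square sense over independent parallel channels with bounded i.i.d. delays. Each receiver outputs a weighted sum of the packets arriving at the current instant. The supremum of the topological entropy over all strictly proper multiple-input multiple-output (MIMO) plants, controllers, and weights is called the stabilization capacity. It is additive over the channels, but it is not determined by the sizes of the delay probabilities. For $N$ equally likely delays it ranges, according to their positions, from $(1+o(1))\log N/(2N)$ to $(1+o(1))/(2\sqrt N)$ as $N\to\infty$. Both constants are exact, and every intermediate exponent occurs. For a general delay law, the root $\epsilon$ of a scalar equation gives the upper bound $\epsilon+O(\epsilon^2)$ as $\epsilon\to0$. The capacity is at least $\epsilon$ for nonincreasing laws and at least $\epsilon/6$ for unimodal laws.

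## I. Introduction

For memoryless fading channels, the amount of instability that LTI feedback can overcome is well understood. The topological entropy of the plant cannot exceed the total mean-square capacity of the channels [1], [2]. An erasure channel with delivery probability $p$ contributes $-\frac12\log(1-p)$. The further restrictions caused by pole directions, zeros, and input delays were studied in [3].

Random delays give the channel memory. A model in which the receiver weights each packet according to its delay was analyzed in [4]. Li, Lu, and Su [5] extended it to MIMO systems and obtained exact stabilizability tests for minimum-phase plants with input delays and for plants with input-decoupled zeros. Their tests involve the coefficient of frequency variation of the channel, evaluated at the unstable poles. The weights shape this coefficient, so a well-matched plant may have far more entropy than the erasure formula suggests. The tests concern one plant and one choice of weights at a time, and they do not say how large this gain can be.

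The closest related results concern additive Gaussian noise. Stabilization was linked to feedback capacity in [6], [7], and the variational formula of [8] was recently established in its filter-only form in [9]. These works fix the noise spectrum, whereas here it is optimized subject to a delay law. For a different reordering channel, without time stamps, the order of the Shannon capacity was determined in [10]. We know of no earlier sharp bound on the entropy that can be stabilized over the channels of [4], [5].

For LTI controllers and the receivers of [5], this work contributes the following.

1) The largest stabilizable entropy is the sum of single-channel capacities, with no assumption on the order, zeros, or pole directions of the strictly proper plant.
2) Upper bounds valid for all weights are derived. One of them is asymptotically exact for all nonincreasing delay laws as the largest delay probability tends to zero. In the same limit it is within a constant factor for all unimodal laws.
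3) The smallest and largest capacities of $N$ equally likely delays are determined asymptotically. Compared with accepting one delay only, the best weights gain a factor between $(1-o(1))\log N$ and $(1+o(1))\sqrt N$, and both extremes occur.

Section II states the model and defines the capacity. Section III contains the main results, Section IV evaluates them on examples, and Section V concludes. Two technical proofs are placed in the appendices.

The following notation is used. Logarithms are natural, and $t^+=\max\{t,0\}$. Transfer functions are real rational and are written in $w=z^{-1}$, so a stable one is analytic on $|w|\le1$. The symbol $\int f$ denotes the mean of $f$ over the unit circle $w=e^{\mathrm i\theta}$, and $|E|$ is the normalized measure of a subset $E$ of the circle. We write $\|\cdot\|$ for the $L^2$ norm and the induced operator norm. The space $\mathcal H_2$ has orthonormal basis $1,w,w^2,\dots$, and $\mathcal G$ is the set of stable scalar transfer functions vanishing at $w=0$.

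## II. System Modeling and Problem Formulation

Consider the feedback system
$$y=P(v-u_d),\qquad u=Ky,$$
where $P$ is a strictly proper plant with $m$ inputs, $K$ is a proper LTI controller, and $v$ is white noise. The packet $u_i(k)$ is delayed by $\chi_{i,k}$ steps. The $i$th receiver has weights $\alpha_{ij}\ge0$ and outputs
$$u_{di}(k)=\sum_{j\ge0}\alpha_{ij}\,\mathbf 1\{\chi_{i,k-j}=j\}\,u_i(k-j).\tag{1}$$

**Assumption 1.** The delays are mutually independent and independent of $v$, with $\Pr\{\chi_{i,k}=j\}=p_{ij}$. Each law $p_i=(p_{ij})_{j\ge0}$ has finite support, and $0<\sum_jp_{ij}\le1$.

The remaining probability represents packet loss. In the model of [5], it corresponds to one more delay value with weight zero.

A constant gain can be moved from a receiver to the controller, so we normalize $\sum_jp_{ij}\alpha_{ij}^2=1$. The nominal subsystem of the $i$th channel and its squared gain are
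$$H_i(w)=\sum_jp_{ij}\alpha_{ij}w^j,\qquad x_i=|H_i|^2.$$
The response to one packet has covariance entries $p_{ij}\alpha_{ij}^2\mathbf 1\{j=l\}-p_{ij}p_{il}\alpha_{ij}\alpha_{il}$. Hence the energy spectral density of the channel uncertainty is $1-x_i$. The coefficient of frequency variation $W_i$ of [5] satisfies $|W_i|^2=(1-x_i)/x_i$.

Let $H=\mathrm{diag}\{H_1,\dots,H_m\}$ and $G=K(I+PHK)^{-1}P$. The system is *mean-square stable* if the nominal loop formed by $P,H,K$ is internally stable and the loop signals have bounded variances for every white input of bounded variance.

**Lemma 1** (see [5, Theorem 1 and Appendix A]). *Suppose the nominal loop is internally stable. The system is mean-square stable if and only if the matrix with entries*
$$J_{li}=\int|G_{li}|^2(1-x_i)$$
*has spectral radius less than one.*

This is the form obtained in the proof in [5]. It does not require $H_i$ to be minimum phase.

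The topological entropy of $P$ is $h(P)=\sum_\lambda(\log|\lambda|)^+$, summed over its poles in the $z$-plane with multiplicity.

**Definition 1.** The *stabilization capacity* $C(p_1,\dots,p_m)$ is the supremum of $h(P)$ over all plants, controllers, and weights that give a mean-square stable system.

**Remark 1.** The capacity refers to LTI controllers and the receiver (1), as in [5]. Other architectures are not covered. For example, on a lossless channel, a receiver that stores every packet until the maximal delay has elapsed removes the randomness altogether.

## III. Stabilization Capacity and Its Limits

### A. Reduction to a single channel

For a single channel we drop the index $i$. Call $g\in\mathcal G$ *feasible* if $\int|g|^2(1-x)<1$, and define
$$c(H)=\sup_{g\ \text{feasible}}\int\log|1-gH|.$$
The next lemma is used both to decouple the channels and to construct plants.

**Lemma 2.** *Let $g\in\mathcal G$, and let $S\ge0$ be a bounded measurable even function of $\theta$. If $\int(|g|^2+S)(1-x)<1$, then*
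$$c(H)\ge\frac12\int\log\big(|1-gH|^2+Sx\big).$$

*Proof:* See Appendix A. ∎

When $H$ has a stable inverse, $c(H)$ is the Gaussian feedback capacity for noise spectrum $|W|^2$ and unit power, and Lemma 2 follows from [9, Theorem 3.1]. We give a separate proof because our $H$ may have zeros in the closed disc.

Taking $g=0$ and $S=\mathbf 1_E/|E|$ gives a useful special case. If $x\ge s>0$ on a symmetric set $E$ of positive measure, then
$$c(H)\ge\frac{|E|}{2}\log\Big(1+\frac{s}{|E|}\Big).\tag{2}$$

**Theorem 1.** *For fixed weights, the supremum of $h(P)$ over mean-square stabilizable plants is $\sum_ic(H_i)$. Consequently,*
$$C(p_1,\dots,p_m)=\sum_{i=1}^mC(p_i),\qquad C(p)=\sup_{\alpha}c(H).$$

*Proof:* Let $g_i=n_i/d_i$ be feasible for channel $i$, where $n_i,d_i$ are coprime polynomials and $d_i(0)=1$. Take
$$P=\mathrm{diag}\{n_i/(d_i-n_iH_i)\},\qquad K=I.$$
The $i$th nominal loop has the stable characteristic polynomial $d_i$, and $G=\mathrm{diag}\{g_i\}$. The system is mean-square stable by Lemma 1. Jensen's formula gives $h(P)=\sum_i\int\log|1-g_iH_i|$.

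Conversely, take any mean-square stable system. Since $I-GH=(I+KPH)^{-1}$, its determinant is the open-loop characteristic polynomial divided by the closed-loop one. Jensen's formula gives
$$h(P)\le\int\log|\det(I-GH)|.$$
The positive row vector $\gamma=(1,\dots,1)(I-J)^{-1}$ satisfies $\sum_l\gamma_lJ_{li}<\gamma_i$. Replace $G_{li}$ by $\sqrt{\gamma_l/\gamma_i}\,G_{li}$. This preserves the determinant because $H$ is diagonal. With $S_i=\sum_{l\ne i}|G_{li}|^2$, we now have
$$\int(|G_{ii}|^2+S_i)(1-x_i)<1.$$
Hadamard's inequality on the columns and Lemma 2 yield
$$h(P)\le\sum_i\frac12\int\log\big(|1-G_{ii}H_i|^2+S_ix_i\big)\le\sum_ic(H_i).\qquad∎$$

Every single-channel bound below therefore gives a MIMO bound by summation.

### B. Upper bounds for all plants and weights

Let $p_0^\downarrow\ge p_1^\downarrow\ge\cdots$ be the delay probabilities in decreasing order, and put
$$p^*=p_0^\downarrow,\qquad\kappa=\sum_jp_j^2,\qquad\Lambda(\eta)=\sum_{j\ge0}p_j^\downarrow e^{-2j\eta}.$$
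Let $\epsilon\in(0,\frac12\log2]$ be the unique positive root of
$$e^{2\epsilon}-1=\Lambda(\epsilon).\tag{3}$$

Write $H=\sum_j\sqrt{p_j}\beta_jw^j$, where $\beta_j=\sqrt{p_j}\alpha_j$ and $\sum_j\beta_j^2=1$. By Cauchy–Schwarz, the square of the $n$th coefficient of $H^2$ is at most $\kappa\sum_j\beta_j^2\beta_{n-j}^2$. Thus
$$x\le1,\qquad\int x\le p^*,\qquad\int x^2\le\kappa\le p^*.\tag{4}$$

Assume $p^*<1$ in this subsection. Let $\Phi$ be the polynomial spectral factor with $|\Phi|^2=1-x$, no zeros in the open disc, and $\Phi_0=\Phi(0)>0$. The noise spectrum $1-x$ can vanish at some frequencies. The following lemma limits the effect of this.

**Lemma 3.** *It holds that $\Phi_0^2\ge(1-p^*)/2$. If $\kappa\le1/2$, then also $\|1-\Phi\|^2\le5\kappa$.*

*Proof:* See Appendix B. ∎

Fix a feasible $g$, and set $\eta=\int\log|1-gH|$ and $a=e^{-\eta}$. Let $B$ be the Blaschke product of the zeros of $1-gH$ in the open disc. By Jensen's formula, it can be normalized so that $B(0)=a$. Let $\Pi$ be the orthogonal projection of $\mathcal H_2$ onto $\mathcal H_2\ominus B\mathcal H_2$.

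**Lemma 4.** *It holds that $\Phi_0e^\eta\le\sqrt2$ and*
$$2\sinh\eta\le\|\Pi H\|+\int x\,(\cosh\eta-\mathrm{Re}\,B)+(1+\cosh\eta)\|1-\Phi\|^2.\tag{5}$$

*Proof:* The function $\Phi(1-gH)/B$ is analytic on the closed disc, so its mean equals its value at zero:
$$\Phi_0/a=\int\bar B\Phi-\int\bar B\Phi gH.\tag{6}$$
Write $H=\Pi H+Bf$ with $f\in\mathcal H_2$. Since $g(0)=0$, we have $\int\Phi gf=0$. Feasibility means $\|\Phi g\|<1$, so the last integral in (6) has modulus at most $\|\Pi H\|$. As $\|\Phi\|^2+\|H\|^2=1$, it follows that $\Phi_0/a\le\|\Phi\|+\|H\|\le\sqrt2$.

Next put $V=x+|1-\Phi|^2=2-\Phi-\bar\Phi$. Then
$$\Phi_0=1-\tfrac12\int V,\qquad\int\bar B\Phi=2a-a\Phi_0-\int V\bar B.$$
Substituting these in (6) and taking real parts gives
$$2\sinh\eta-\int V(\cosh\eta-\mathrm{Re}\,B)\le\|\Pi H\|,$$
which implies (5). ∎

For a set $A$ of nonnegative integers, let $\Pi_A$ be the projection onto the span of $\{w^j:j\in A\}$. The next estimate depends on $B$ only through $B(0)$. This is why the number and positions of the unstable poles drop out of the bounds.

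**Lemma 5.** *If $A$ has $k$ elements, then $\|\Pi_A\Pi\,\Pi_A\|\le1-a^{2k}$.*

*Proof:* Let $T_B$ be multiplication by $B$ on $\mathcal H_2$, so that $\Pi=I-T_BT_B^*$. The $k\times k$ matrix $\Pi_AT_B^*\Pi_A$ is a triangular contraction whose diagonal entries equal $a$. Its singular values are at most one and have product $a^k$, so each is at least $a^k$. For $f=\Pi_Af$ we obtain
$$\langle\Pi f,f\rangle=\|f\|^2-\|T_B^*f\|^2\le(1-a^{2k})\|f\|^2.\qquad∎$$

**Theorem 2.** *Let $p^*<1$ and $C_0=-\frac12\log(1-p^*)$.*

1) *It holds that $C_0\le C(p)\le C_0+\log2$.*

2) *If $p^*\le1/2$, then*
$$\tanh\frac{C(p)}2\le\frac{\sqrt{p^*}}4+3p^*.\tag{7}$$

3) *If $\epsilon<1/50$, then*
$$C(p)\le\frac{\epsilon}{(1-50\epsilon)^2}.\tag{8}$$

*Proof:* 1) Accepting only a most likely delay gives $x\equiv p^*$. Lemma 2 with $g=0$ and constant $S\uparrow1/(1-p^*)$ gives the lower bound. Lemmas 3 and 4 give $e^\eta\le2/\sqrt{1-p^*}$, which is the upper bound.

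2) By (4), (5), and Lemma 3,
$$2\sinh\eta\le\sqrt{p^*}+6p^*(1+\cosh\eta).$$
Dividing by $2(1+\cosh\eta)\ge4$ proves (7).

3) Let $A_1\subset A_2\subset\cdots$ be sets of the $1,2,\dots$ most likely delays, and put $\delta_k=p_{k-1}^\downarrow-p_k^\downarrow$. Then $D=\mathrm{diag}\{p_j\}$ equals $\sum_{k\ge1}\delta_k\Pi_{A_k}$, and $H=D^{1/2}\beta$ with $\|\beta\|=1$. For any bounded operator $Q\ge0$,
$$\langle QH,H\rangle\le\|Q^{1/2}DQ^{1/2}\|\le\sum_k\delta_k\|\Pi_{A_k}Q\Pi_{A_k}\|.\tag{9}$$
Taking $Q=\Pi$ and using Lemma 5,
$$\|\Pi H\|^2\le Z:=\sum_k\delta_k(1-a^{2k})=(1-e^{-2\eta})\Lambda(\eta).$$

Now take $Q=I-(T_B+T_B^*)/2$. It has norm at most $2$ and diagonal entries $1-a\le\eta$. Bounding the norm of its compression by the trace gives
$$\|\Pi_{A_k}Q\Pi_{A_k}\|\le\min\{2,k\eta\}\le2.04\,(1-e^{-2k\eta}),$$
where the last step uses concavity and $2/(1-e^{-4})<2.04$. By (9), $\int x(1-\mathrm{Re}\,B)\le2.04Z$.

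To bound $\kappa$, put $b=e^{-2\epsilon}$, so that $b\Lambda(\epsilon)=1-b$. Monotonicity of $p^\downarrow$ gives
$$p_j^\downarrow\le\Lambda(\epsilon)\frac{1-b}{1-b^{j+1}}\le\Lambda(\epsilon)(1-b+b^{j+1}).$$
Multiplying by $p_j^\downarrow$ and summing yields
$$\kappa\le2(1-b)\Lambda(\epsilon)=8\sinh^2\epsilon<1/2.$$
Hence (5) and Lemma 3 give
$$2\sinh\eta\le\sqrt Z+2.04Z+p^*(\cosh\eta-1)+40\sinh^2\epsilon\,(1+\cosh\eta).\tag{10}$$

We may assume $\eta>\epsilon$. Then
$$\frac{Z}{4\sinh^2\eta}=\frac{\Lambda(\eta)}{e^{2\eta}-1}\le\frac{e^{2\epsilon}-1}{e^{2\eta}-1}\le\frac\epsilon\eta,\qquad\frac{Z}{2\sinh\eta}=e^{-\eta}\Lambda(\eta)\le2\sinh\epsilon.$$
Also, $p^*\le e^{2\epsilon}-1$, and $(1+\cosh\eta)/\sinh\eta$ decreases in $\eta$. Dividing (10) by $2\sinh\eta$ gives
$$1\le\sqrt{\epsilon/\eta}+4.08\sinh\epsilon+\tfrac12(e^{2\epsilon}-1)+20\sinh\epsilon\,(1+\cosh\epsilon).$$
For $\epsilon<1/50$, the last three terms sum to less than $50\epsilon$. This proves (8). ∎

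### C. Nonincreasing and unimodal delay laws

A law is *unimodal* if $p_j$ is nondecreasing up to some index and nonincreasing afterwards. This allows an arbitrary minimum delay.

**Theorem 3.**

1) *If $p_0\ge p_1\ge\cdots$, then $P=1/(z-e^\epsilon)$ is mean-square stabilizable with weights proportional to $e^{-j\epsilon}$. Hence $C(p)\ge\epsilon$.*

2) *If $p$ is unimodal, then $C(p)\ge\epsilon/6$.*

*Proof:* 1) Put $a=e^{-\epsilon}$ and $\alpha_j=a^j/\sqrt{\Lambda(\epsilon)}$. By (3), $H(a)=\sqrt{\Lambda(\epsilon)}=\sqrt{1-a^2}/a$. Therefore
$$1-aw-\sqrt{1-a^2}\,wH(w)=(1-w/a)\,d(w)$$
for a polynomial $d$ with $d(0)=1$. With $P=w/(1-w/a)$ and $K=\sqrt{1-a^2}/d$, the nominal characteristic polynomial is $1-aw$, and
$$G=\frac{\sqrt{1-a^2}\,w}{1-aw}.$$
Since $\int|G|^2(1-x)<\|G\|^2=1$, Lemma 1 gives mean-square stability.

2) Let $n=\lceil1/\epsilon\rceil\le3/(2\epsilon)$ and $F=\sum_{j<n}p_j^\downarrow$. By unimodality, some $n$ consecutive delays have total probability $F$. Give them weight $F^{-1/2}$ and give the others weight zero. For $|\theta|\le\pi/(2n)$, we have $x\ge F\cos^2(n\theta/2)\ge F/2$. By (2),
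$$C(p)\ge\frac1{4n}\log(1+nF).$$
Splitting $\Lambda(\epsilon)$ into blocks of $n$ terms gives $2\epsilon\le\Lambda(\epsilon)\le F/(1-e^{-2})$. Hence $nF\ge2(1-e^{-2})>e-1$, and $C(p)\ge1/(4n)\ge\epsilon/6$. ∎

**Remark 2.** Since $\Lambda(\epsilon)\le p^*/(1-e^{-2\epsilon})$, equation (3) gives $2\sinh\epsilon\le\sqrt{p^*}$. Theorems 2 and 3 thus show that
$$C(p)=\epsilon+O(\epsilon^2)\quad\text{as }p^*\to0,$$
uniformly over nonincreasing laws. For these laws, no extension of the tests in [5] to other plants or weights can exceed the entropy of decoupled first-order plants by more than a second-order term.

**Remark 3.** Other laws can require plants of high order. Take a law with $p^*<1$ supported in $[0,\bar\chi]$, and add $d$ to every delay. This changes neither $\epsilon$ nor unimodality. A zero $w_0$ of $1-gH$ in the open disc satisfies
$$\Phi_0(1-|w_0|)^{\bar\chi}\le|\Phi(w_0)|=|(\Phi gH)(w_0)|\le\frac{|w_0|^d}{\sqrt{1-|w_0|^2}}.$$
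By Lemma 3, $|w_0|\to1$ as $d\to\infty$, uniformly in the weights. The entropy guaranteed by part 2 of Theorem 3 must then be spread over an unbounded number of poles.

### D. Equally likely delays

The upper bounds above do not depend on where the delays lie. We now show that the capacity does. Write $C(\mathcal D)$ for the capacity of the uniform law on a finite set $\mathcal D$ of nonnegative integers. The sets in the next theorem model $n$ equally likely routes, each with $k$ consecutive possible delays.

**Theorem 4.** *Let $N=kn$ and $n/k\to\infty$. Uniformly over all unions $\mathcal D$ of $n$ disjoint blocks of $k$ consecutive nonnegative integers,*
$$C(\mathcal D)\ge(1-o(1))\frac{\log(n/k)}{2n}.\tag{11}$$
*For $\mathcal D_{k,n}=\{N^l+j:1\le l\le n,\ 0\le j<k\}$,*
$$C(\mathcal D_{k,n})=(1+o(1))\frac{\log(n/k)}{2n}.\tag{12}$$

*Proof:* Put $\ell=\log(n/k)$ and fix $\delta\in(0,1)$. The lower bound uses a random trigonometric polynomial, in the manner of Salem and Zygmund [11]. The upper bound uses the moment estimate for sets with distinct sums, as in Rudin [12].

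*Lower bound.* We use Kolmogorov's exponential lower bound [13, Lemma 8.1]. Let $Y$ be a sum of independent centered variables bounded by one, with total variance $\sigma^2$. Then
$$\Pr\{Y>t\sigma\}\ge e^{-(1+\delta)t^2/2}\tag{13}$$
whenever $t$ and $\sigma/t$ exceed a constant depending only on $\delta$.

Let the blocks start at $d_1,\dots,d_n$. Give block $l$ a weight proportional to $\xi_l$, where the $\xi_l$ are independent Bernoulli variables of mean $\delta$. With $\Xi=\sum_l\xi_l$, normalization gives
$$x(\theta)=\frac1{n\Xi}\,\Big|\frac1k\sum_{j<k}w^j\Big|^2\,\Big|\sum_l\xi_lw^{d_l}\Big|^2.$$
Set $x=0$ if $\Xi=0$.

Fix $|\theta|\le\delta/k$. The middle factor is at least $\cos^2(\delta/2)\ge1-\delta$. Choose $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$ so that the numbers $c_l=\cos(d_l\theta-\varphi)$ satisfy $\sum c_l^2\ge n/2$ and $\sum c_l\ge0$. Then
$$\Big|\sum_l\xi_lw^{d_l}\Big|\ge Y:=\sum_lc_l(\xi_l-\delta),\qquad\sigma^2\ge\delta(1-\delta)n/2.$$
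Take $t^2=2(1-\delta)\ell\le2\log n$. For large $n/k$, (13) applies and gives $\Pr\{Y>t\sigma\}\ge(k/n)^{1-\delta^2}\ge1/n$. Hoeffding's inequality gives
$$\Pr\{\Xi>(1+\delta)\delta n\}\le e^{-2\delta^4n}\le1/(2n).$$
So, with probability at least $\frac12(k/n)^{1-\delta^2}$,
$$x(\theta)\ge s:=\frac{(1-\delta)^3}{1+\delta}\,\frac\ell n.$$

By Fubini's theorem, some choice of weights makes the symmetric set $E=\{x\ge s\}$ satisfy
$$|E|\ge\frac{\delta}{2\pi k}\Big(\frac kn\Big)^{1-\delta^2}=\frac{\delta\,e^{\delta^2\ell}}{2\pi n}.$$
Thus $s/|E|\to0$, and (2) gives $C(\mathcal D)\ge(1-o(1))s/2$. Since $\delta$ is arbitrary, (11) follows.

*Upper bound.* First take any set of $N\ge2$ equally likely delays, any weights, and any feasible $g$. Define $\eta,a,B,\Pi$ as in Section III-B. Part 1 of Theorem 2 gives $\cosh\eta<2$. Since $aBH\in B\mathcal H_2$, we have $\|\Pi H\|\le\|(1-aB)H\|$. As $p^*=\kappa=1/N$, (5) and Lemma 3 imply
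$$2\eta\le\Big(\int x|1-aB|^2\Big)^{1/2}+\frac{18}N.\tag{14}$$
Here $|1-aB|^2\le4$ and $\int|1-aB|^2=1-a^2\le2\eta$. Hence, for every $t>0$,
$$\int x|1-aB|^2\le2\eta t+4\int(x-t)^+.\tag{15}$$

For $\mathcal D_{k,n}$, write $H=\sum_lw^{N^l}f_l$ with $\deg f_l<k$, and put $U=\sum_l|f_l|^2$. Then $\int U=1/N$, and $U\le k/N=1/n$ by Cauchy–Schwarz.

Let $q<n$ be a positive integer. The base-$N$ digits of a sum of $q$ delays determine how many of them come from each block. The terms of the multinomial expansion of $H^q$ are therefore orthogonal, and
$$\int x^q=\sum_{\nu_1+\dots+\nu_n=q}\binom q{\nu_1,\dots,\nu_n}^2\int\prod_l|f_l|^{2\nu_l}\le q!\int U^q\le\frac{q!\,n^{1-q}}N.$$
Choose $q=\lceil(1+\delta)\ell\rceil$ and $t=q/n$. For large $n/k$ we have $q<n$, and Stirling's bound gives
$$\int(x-t)^+\le t^{1-q}\int x^q\le\frac{q^{3/2}e^{1-q}}N\le\frac{e^{-\ell}}N=\frac1{n^2}.$$
By (14) and (15),
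$$2\eta\le\sqrt{2\eta t}+\frac{20}n\le\eta+\frac t2+\frac{20}n.$$
Thus $\eta\le(q+40)/(2n)$. Since $\delta$ is arbitrary, this and (11) prove (12). ∎

**Corollary 1.** *As $N\to\infty$, over all sets $\mathcal D$ of $N$ delays,*
$$\inf_{\mathcal D}C(\mathcal D)=(1+o(1))\frac{\log N}{2N},\qquad\sup_{\mathcal D}C(\mathcal D)=\frac1{2\sqrt N}+O\Big(\frac1N\Big).$$
*For every $\tau\in(1/2,1)$, there is a sequence of such sets, with $N\to\infty$, for which $C(\mathcal D)\sim(\tau-\frac12)N^{-\tau}\log N$.*

*Proof:* The infimum is Theorem 4 with $k=1$. The upper bound on the supremum is (7). For $\mathcal D=\{0,\dots,N-1\}$, equation (3) reads
$$4N\sinh^2\epsilon=1-e^{-2N\epsilon}.$$
Comparing the two sides at $1/(4\sqrt N)$ shows that $\epsilon>1/(4\sqrt N)$ for large $N$. Hence $\epsilon=1/(2\sqrt N)+O(N^{-3/2})$, and Theorem 3 gives the matching lower bound. The last claim is (12) with $k=\lfloor n^{1/\tau-1}\rfloor$. ∎

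**Remark 4.** The square-root order can fail without very long delays. For prime $N$, there is a set of $N$ integers in $[0,2N^2]$ whose pairwise sums are distinct [14]. For this set, $\int x^2\le2/N^2$ for all weights. Cauchy–Schwarz bounds the integral in (14) by $4\sqrt\eta/N$, so $C(\mathcal D)=O(N^{-2/3})$.

## IV. Numerical Examples

### A. Example 1

Let the delay be uniform on $\{0,\dots,N-1\}$. The table compares $C_0$, obtained by accepting one delay only, with the bounds on $C(p)$. The bounds are rounded outward.

| $N$ | $C_0$ | Lower bound $\epsilon$ | Upper bound (7) |
|---|---|---|---|
| $10^2$ | $5.03\times10^{-3}$ | $4.99\times10^{-2}$ | $1.11\times10^{-1}$ |
| $10^4$ | $5.00\times10^{-5}$ | $4.99\times10^{-3}$ | $5.61\times10^{-3}$ |
| $10^6$ | $5.00\times10^{-7}$ | $4.99\times10^{-4}$ | $5.07\times10^{-4}$ |

### B. Example 2

Consider an erasure channel with delivery probability $p_0<1$. Here $x\equiv p_0$, so concavity of the logarithm gives
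$$\int\log|1-gH|\le\tfrac12\log(1+p_0\|g\|^2)\le C_0$$
for every feasible $g$. Thus $C(p)=-\frac12\log(1-p_0)$, in agreement with [1]. Since $\epsilon=\frac12\log(1+p_0)$, we have $C(p)=\epsilon+2\epsilon^2+O(\epsilon^3)$ as $p_0\to0$. The order of the error term in (8) therefore cannot be improved.

### C. Example 3

Let the channel be lossless, with $p_j$ proportional to $(j+1)^{-1/2}$ for $0\le j<N$. When $\eta\to0$ and $N\eta\to\infty$, comparison with an integral gives $\Lambda(\eta)\sim\sqrt{\pi/(8N\eta)}$. By Remark 2,
$$C(p)\sim\frac12\Big(\frac{\pi}{4N}\Big)^{1/3}.$$
Accepting one delay gives only order $N^{-1/2}$, while the bound (7) has order $N^{-1/4}$. The full probability profile in (3) is needed to find the correct rate.

## V. Conclusion

This work bounded the entropy that LTI feedback can stabilize in the mean-square sense over the random-delay channels of [5], for all strictly proper MIMO plants and all receiver weights. The capacity is additive. For $N$ equally likely delays, its extreme values are asymptotic to $\log N/(2N)$ and $1/(2\sqrt N)$. As the largest delay probability tends to zero, the root of (3) gives the capacity to first order for nonincreasing laws. For general unimodal laws only the order has been determined, and the leading constant remains open.

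## Appendix A: Proof of Lemma 2

We use Boyd's limit theorem [15], [16]. For a nonzero Laurent polynomial $F(w,y)$,
$$\lim_{\nu\to\infty}\int\log|F(w,w^\nu)|=\iint\log|F(w,y)|,\tag{16}$$
where the double integral is the mean over $|w|=|y|=1$.

Put $s=1-gH$. Away from the finitely many zeros of $sH$ on the circle, define
$$R=\Big(1+\frac{Sx}{|s|^2}\Big)^{1/2},\qquad f(w,y)=\frac sH\cdot\frac{(R^2-1)y}{R-y},$$
with $f=0$ where $R=1$. The mean of $|f|^2$ over $y$ equals $S$. Where $R>1$, the function $y\mapsto s-fH$ vanishes at $y=1/R$. The Fourier series of $f$ contains only positive powers of $y$, and its coefficients are real because $S$ is even.

Let $f_n$ be the square partial sums of this series. They converge to $f$ in $L^2$ of the torus. Along a subsequence, for almost every $w$, $f_n(w,\cdot)\to f(w,\cdot)$ in $\mathcal H_2$, and hence locally uniformly in $|y|<1$.

By Jensen's formula, the mean of $\log|s-f_nH|$ over $y$ is at least $\log|s|$, which is integrable in $w$. By Hurwitz's theorem and Jensen's formula, the lower limit of this mean is at least $\log|s|+\log R$. Fatou's lemma gives, along the subsequence,
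$$\liminf_n\iint\log|s-f_nH|\ge\frac12\int\log(|s|^2+Sx).\tag{17}$$

Fix a large $n$, and put $g_\nu(w)=g(w)+f_n(w,w^\nu)$. For $\nu>n$ this belongs to $\mathcal G$. By the Riemann–Lebesgue lemma,
$$\lim_{\nu\to\infty}\int|g_\nu|^2(1-x)=\iint(|g|^2+|f_n|^2)(1-x)<1,$$
so $g_\nu$ is feasible for large $\nu$. After clearing the denominator of $g$, (16) shows that $\int\log|1-g_\nu H|$ tends to $\iint\log|s-f_nH|$. The lemma now follows from (17). ∎

## Appendix B: Proof of Lemma 3

Write $H=\sum_jb_jw^j$ with $b_j\ge0$. Then
$$1-x=c_0+\sum_{k\ge1}c_k|1-w^k|^2,\tag{18}$$
where $c_0=1-H(1)^2\ge0$ and $c_k=\sum_jb_jb_{j+k}\ge0$. Since $\int\log|1-w^k|^2=0$, concavity of the logarithm gives
$$\Phi_0^2=\exp\int\log(1-x)\ge\sum_{k\ge0}c_k\ge\frac12\int(1-x)\ge\frac{1-p^*}2.$$

For the second claim, put $\psi(x)=-\log(1-x)-x=\sum_{k\ge2}x^k/k$. Then
$$\|1-\Phi\|^2=2(1-\Phi_0)-\int x\le-2\log\Phi_0-\int x=\int\psi(x).$$
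On $\{x<0.9\}$ we have $\psi(x)\le x^2\psi(0.9)/0.81\le2x^2$, because $\psi(0.9)<1.41$.

On the remaining set we use the level-set method of Halász [17]. It rests on the Raikov–Kneser inequality [18]: nonempty compact subsets of the circle group satisfy $|E+E'|\ge\min\{1,|E|+|E'|\}$.

By (18) and Minkowski's inequality, $r(\theta)=\sqrt{1-x(\theta)}$ is subadditive. Let $\mu(t)=|\{r\le t\}|$ and $t_0=10^{-1/2}$. By (4),
$$\mu(t_0)=|\{x\ge0.9\}|\le\kappa/0.81<1.$$
The $k$-fold sum of $\{r\le t_0/k\}$ lies in $\{r\le t_0\}$, so $\mu(t_0/k)\le\mu(t_0)/k$. Consequently,
$$\int\Big(\log\frac{t_0}r\Big)^+=\int_0^{t_0}\mu(t)\frac{dt}t\le\mu(t_0)\sum_{k\ge1}\frac1k\log\Big(1+\frac1k\Big)\le1.3\,\mu(t_0).$$
The last step bounds the series by $\log2+\frac12\log\frac32+\sum_{k\ge3}k^{-2}<1.3$.

On $\{x\ge0.9\}$ we have $\psi(x)\le\psi(0.9)+2\log(t_0/r)$. Therefore
$$\int_{\{x\ge0.9\}}\psi(x)\le4.01\,\mu(t_0)\le5\int_{\{x\ge0.9\}}x^2.$$
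Adding the two regions and using (4) gives $\|1-\Phi\|^2\le5\kappa$. ∎
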